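# How many top-ranked variables does a targeted model revision need? Worst-case bounds for binned risks and bounded feature dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley decompositions of a performance gap are meant to tell an ML team which variables to use when revising a model for a new domain. We determine how far down the ranking the team may have to go. In the framework of Feng et al. (2024), variables are scored after conditioning on the source risk, rounded to a multiple of $1/B$. We consider population values under 0–1 loss, with a feature density at most $\kappa$ times that of some product distribution. Put $\lambda=\log(B\kappa/\varepsilon)$.

We prove that the top $\exp\{O(\sqrt{k\lambda}+\lambda)\}$ variables give a Brier score within $\varepsilon$ of the best revision based on $k$ variables and the binned risk. This holds for any number of features and arbitrary risk functions. For $B\ge8$, $\varepsilon\le1/64$ and $k\ge\lambda$, the worst-case number needed is $\exp\{\Theta(\sqrt{k\lambda})\}$, and no other semivalue improves the order of the exponent. Without binning, no finite number suffices, even for $k=2$ and independent features.

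Finally, fix such $B,\kappa,\varepsilon$ and consider procedures that see only polynomially many subset values, each to inverse-polynomial accuracy. They can narrow $m$ features to $m^{o(1)}$ when $k=o(\log^2m)$. In the worst case they cannot narrow them to $o(m)$ when $k=\omega(\log^2m)$, even adaptively.

## 1 Introduction

When a prediction model loses accuracy in a new domain, an explanation is useful largely because it suggests a repair. Feng et al. (2024) explain a shift in the outcome distribution by scoring each variable subset $s$ according to how well $Z_s$, together with the binned source risk, accounts for the shift. They convert these scores into Shapley values and revise the model using the highest-ranked variables. The revisions perform well in their experiments, but come with no guarantee.

For example, suppose a hospital records thousands of diagnosis codes, and $k$ unknown codes would suffice to adapt its risk model to a new population. Each code added to the model requires clinical review. If the team works down the Shapley ranking, how many codes must it review before the revised model is nearly as good as the best $k$-code revision?

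The answer is known at two extremes. With independent features and no conditioning, $O(k^2/\varepsilon)$ variables suffice. In general cooperative games, a high Shapley value need not indicate a useful feature. Partial outcome shifts lie between these cases. Conditioning on the source risk makes even independent features dependent, but a binned risk carries only a limited amount of information.

This work settles the intermediate case up to constants in the exponent, when $k\ge\log(B\kappa/\varepsilon)$. The table summarizes the results for independent features, 0–1 loss and $\varepsilon\le1/64$.

| Conditioning used for the ranking | Worst-case number of top-ranked variables needed |
|---|---|
| None | at most $k^2/(4\varepsilon)$ (known; see Section 3.2) |
| Binned source risk, $B\ge8$, $k\ge\log(B/\varepsilon)$ | $\exp\{\Theta(\sqrt{k\log(B/\varepsilon)})\}$ (Corollary 4.3) |
| Exact source risk, $k\ge2$ | unbounded (Corollary 4.4) |

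Thus binning, which was introduced to facilitate inference, also gives the ranking a dimension-free guarantee that the unbinned estimand lacks. The lower bound survives every reweighting of subset sizes. We also prove a lower bound for adaptive procedures that work from approximate subset values.

## 2 Prior work

**Explaining performance gaps.** Cai et al. (2023) and Zhang et al. (2023) attribute a change in performance to components of the data distribution. Feng et al. (2024) introduced the variable-level game studied here, and Singh et al. (2025) developed related tests for subgroups. These works concern definitions and inference. We ask what the resulting ranking guarantees.

**Feature selection with Shapley values.** Ma and Tourani (2020) and Fryer et al. (2021) give small examples in which the top-ranked features are not the best ones to select. Bhattacharjee et al. (2025) justify discarding features whose SHAP values are small on average over the product of the marginals. Their game explains individual predictions of a fixed function and does not condition on a risk score.

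**Independent features.** Owen (2014) expressed the Shapley values of the explained-variance game through the Hoeffding decomposition. On the Boolean cube these are the normalized influences that Iyer et al. (2021) use to approximate the best $k$-variable predictor. Nadimpalli and Patel (2024) show that non-adaptive tolerant junta testing takes $2^{\tilde\Theta(\sqrt{k\log(1/\varepsilon)})}$ queries. That rate resembles ours, but it counts function evaluations in a setting where the list of candidate variables has polynomial size.

**Proof techniques.** Lemma B.2 is a weighted variant of an inequality of Borwein et al. (1999): an analytic function of controlled growth that is not small at $0$ cannot be too small on an interval ending at $1$. Such bounds have been used in trace reconstruction (Nazarov and Peres, 2017). Our hard instances use opposite Gaussian half-spaces, which are the extremal sets in reverse hypercontractive estimates (Mossel et al., 2006). Hiding a random set from a value oracle is a standard device (Svitkina and Fleischer, 2011).

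In summary, the contribution here is a pair of dimension-free upper and lower bounds for selection by Shapley value under conditioning or bounded dependence. To our knowledge, neither was available before.

## 3 A framework for evaluating rankings

Let $Y$ be binary, let $W$ denote baseline variables, and let $Z\in\mathbb R^m$ contain the variables to be ranked. Write $q=q(W,Z)$ and $\eta=\eta(W,Z)$ for the conditional probability of $Y=1$ in the source and target domains. Expectations refer to the target domain unless marked otherwise. The binned source risk
$$Q_B=\lfloor Bq+1/2\rfloor/B$$
takes at most $B+1$ values.

### 3.1 Value of partial outcome shifts

For $s\subseteq[m]$, the best revision based on $s$ and its excess Brier score are
$$\mu_s=\mathbb E[Y\mid Q_B,W,Z_s],\qquad R(s)=\mathbb E(\eta-\mu_s)^2 .$$
We have $0\le R\le1/4$, and $R(s)-R(s')=\mathbb E(\mu_{s'}-\mu_s)^2$ whenever $s\subseteq s'$.

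Under 0–1 loss, the conditional expected loss of a fixed classifier is affine in the risk, with slope $\pm1$. The binned value of Feng et al. is therefore
$$v(s)=1-R(s)/\mathbb E(\eta-q)^2 ,$$
where the denominator is assumed positive.

Let $\Delta_j(l)$ be the average of $R(s)-R(s\cup j)$ over the subsets $s\subseteq[m]\setminus j$ of size $l$. The Shapley value of $j$ in the game $v$, multiplied by $\mathbb E(\eta-q)^2$, is
$$\psi_j=\frac1m\sum_{l=0}^{m-1}\Delta_j(l)=\int_0^1\mathbb E\,[R(U_t)-R(U_t\cup j)]\,dt. \tag{1}$$
Here $U_t$ contains each element of $[m]\setminus j$ independently with probability $t$ (Owen, 1972). The $\psi_j$ are nonnegative and sum to at most $1/4$.

A *semivalue* replaces the uniform average over $l$ by any convex combination. Examples include the Banzhaf value and leave-one-out importance.

### 3.2 Adequate lists

A set $T$ is **$(k,\varepsilon)$-adequate** if
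$$R(T)\le\min_{|S|\le k}R(S)+\varepsilon .$$
The benchmark uses the binned risk. The deployed revision may use $q$ itself, as in Feng et al., which can only lower its population Brier score.

**Condition 3.1.** Given $W=w$, the target distribution of $Z$ has a density $\rho(w,z)\le\kappa$ with respect to some product probability measure $\bigotimes_j\nu_j(\cdot\mid w)$.

Features that are independent given $W$ have $\kappa=1$, whether they are discrete or continuous. The condition places no restriction on $q$ or $\eta$.

Let $L^*=L^*(k,\varepsilon,B,\kappa)$ be the least $L$ such that every list of the $\min(L,m)$ largest Shapley values is $(k,\varepsilon)$-adequate, for every $m$ and every pair of domains satisfying Condition 3.1. Throughout,
$$\lambda=\log(B\kappa/\varepsilon).$$

**The case without conditioning.** If $\kappa=1$ and $Q_B$ is constant, then $\psi_j=\sum_{V\ni j}\|\eta_V\|^2/|V|$, where the $\eta_V$ are the Hoeffding components of $\eta$ (Owen, 2014). For $|S|\le k$ it follows that
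$$R(S\cap T)-R(S)\le k\sum_{j\in S\setminus T}\psi_j .$$
So the at most $k^2/(4\varepsilon)$ variables with $\psi_j\ge\varepsilon/k^2$ form an adequate set; compare equation (1) of Iyer et al. (2021). Conditioning on $Q_B$ destroys the orthogonality behind this argument.

## 4 Guarantees and lower bounds

All proofs are in the Appendix.

### 4.1 Shapley values

**Upper bound.** A group of variables that matters to a small revision cannot receive arbitrarily little credit.

**Theorem 4.1.** *Suppose Condition 3.1 holds. Let $k,B\ge1$ and $0<\varepsilon\le1/4$, and set*
$$\ell=\log\frac{864(B+1)^3\kappa^4}{\varepsilon^4},\qquad \gamma=\frac{\exp(-8\sqrt{k\ell}-8\ell)}{4k^{3/2}} .$$
*Every set that contains all variables with $\psi_j\ge\gamma$ is $(k,\varepsilon)$-adequate. Consequently,*
$$L^*\le\frac1{4\gamma}=\exp\{O(\sqrt{k\lambda}+\lambda)\}.$$

**Lower bound.** Long lists are needed even when the shift involves exactly $k$ variables and binning discards nothing.

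**Theorem 4.2.** *Let $k\ge2$, $B\ge8$, $\kappa\ge1$ and $0<\varepsilon\le1/64$. Let $L$ be a positive integer with*
$$L<\tfrac1{720}\big(1+\sqrt{\lambda/k}\big)^{k/168}.$$
*There is a pair of domains satisfying Condition 3.1 with the following properties.*

1. *The covariates have the same distribution in both domains, and $q=Q_B$. If $\kappa=1$, the $Z_j$ are independent standard normal variables.*
2. *The shift $\eta-q$ is a function of $(W,Z_1,\dots,Z_k)$, so $R(\{1,\dots,k\})=0$.*
3. *Every set $T$ with $|T|\le L$ and $k\notin T$ has $R(T)>\varepsilon$.*
4. *There are $L$ variables $i$ such that $\Delta_i(l)>\Delta_k(l)$ for every $l\le m-2$. Moreover, $\Delta_j(m-1)=0$ for every $j$.*

A single instance therefore defeats all semivalues. Leave-one-out importance scores every variable zero, and every other semivalue has an inadequate top-$L$ list.

**Corollary 4.3.** *There are absolute constants $c_1,c_2>0$ such that, for $B\ge8$, $\kappa\ge1$, $0<\varepsilon\le1/64$ and $k\ge\lambda$,*
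$$c_1\sqrt{k\log(B\kappa/\varepsilon)}\ \le\ \log L^*\ \le\ c_2\sqrt{k\log(B\kappa/\varepsilon)} .$$

The square root reflects two competing effects in (1). A variable may be useful only when $k-1$ partners are present, which has probability $t^{k-1}$. But when $t$ is close to one, the remaining variables and $Q_B$ can substitute for it, leaving a fraction of about $\exp\{-\lambda t/(1-t)\}$ of its contribution. The two effects balance at $1-t\approx\sqrt{\lambda/k}$. Theorem 4.1 shows that no choice of risks can hide a variable substantially better.

### 4.2 The role of binning

Feng et al. treat the binned value as an approximation to the value that conditions on $q$ exactly. For selecting variables, the two behave very differently.

**Corollary 4.4.** *Let $k\ge2$. Consider pairs of domains in which the features are independent given $W$ and $\eta=g(q,W,Z_S)$, where $|S|\le k$ and $g$ is 1-Lipschitz in its first argument on $[0,1]$.*

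*(a) Let $0<\varepsilon\le1/4$, and rank the variables using $B=\lceil\varepsilon^{-1/2}\rceil$. The top $\exp\{O(\sqrt{k\log(1/\varepsilon)}+\log(1/\varepsilon))\}$ variables give a revision with excess Brier score at most $2\varepsilon$.*

*(b) Rank the variables using the unbinned value. For every $L$, there is a pair in this class for which the top $L$ variables leave an excess Brier score above $1/64$, even when the revision uses $q$.*

### 4.3 Adaptive choice of subsets

In practice $v(s)$ is estimated for a sample of subsets. One might hope to improve on a single ranking by choosing subsets adaptively, as in forward selection or backward elimination. We model such procedures by a **$\delta$-accurate oracle**, which answers a query $s$ with any number within $\delta$ of $v(s)$.

**Theorem 4.5.** *Consider pairs of domains with $m$ variables that satisfy Condition 3.1.*

*(a) In the setting of Theorem 4.1, take $\delta\le\gamma/16$. Then $O(m\gamma^{-2}\log(2m))$ non-adaptive queries suffice to find a $(k,\varepsilon)$-adequate set of at most $1/(2\gamma)$ variables, with probability at least $2/3$.*

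*(b) Let $k,L\ge1$, $B\ge8$, $0<\delta\le\varepsilon\le1/64$, and $m\ge\max\{2k,L(B\kappa/\varepsilon)^2\}$. Suppose a randomized adaptive procedure makes at most $N$ queries. Suppose it returns a $(k,\varepsilon)$-adequate set of at most $L$ variables with probability at least $2/3$, for every pair of domains and every $\delta$-accurate oracle. Then*
$$N+1\ \ge\ \frac23\left(1+\frac{\lambda}{42\log(4/\delta)}\right)^{k}.$$

For $k\ge\lambda$, part (b) forces either the number of subsets or the inverse accuracy to be $\exp\{\Omega(\sqrt{k\lambda})\}$. Together, the two parts locate a threshold.

**Corollary 4.6.** *Fix $B\ge8$, $\kappa\ge1$ and $0<\varepsilon\le1/64$, and let $m\to\infty$.*

*(a) If $k=o(\log^2m)$, then $m^{1+o(1)}$ queries of accuracy $m^{-o(1)}$ yield an adequate set of size $m^{o(1)}$ with probability at least $2/3$.*

*(b) If $k=\omega(\log^2m)$, no procedure with $N$ and $1/\delta$ polynomial in $m$ achieves this success probability in the worst case, even with a list of $(\varepsilon/(B\kappa))^2m$ variables.*

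## 5 An example with a logistic source risk

The source risk in Theorem 4.2 is designed to use a constant fraction of the bins. Stretched-exponentially small credit also arises with a logistic source risk and $B=20$, the choice of Feng et al.

Let $Z_1,\dots,Z_k$ be uniform signs, with $k\ge2$. Let the other $M\ge k$ variables be standard normal, with all variables independent, and let $G$ be the sum of the normal variables divided by $\sqrt M$. Take $W$ constant and
$$q=\operatorname{expit}(Z_1+G),\qquad \eta=\tfrac12+\tfrac14Z_1\cdots Z_k\,\mathbb 1\{Q_B=\tfrac12\}.$$

**The first variable matters.** By symmetry, $Z_1$ is uniform given $Q_B=1/2$ and $Z_2,\dots,Z_k$. Hence
$$R(\{2,\dots,k\})=\tfrac1{16}\mathbb P(Q_B=\tfrac12)>0.003,\qquad R(\{1,\dots,k\})=0 .$$

**It receives almost no credit.** On $\{Q_B=1/2\}$ we have $|Z_1+G|<0.11$, so $Z_1=-\operatorname{sign}G$ and $|G|>0.89$. Take a subset $s\not\ni1$ of size $l<m-1$, and put $t=l/(m-1)$. The part of $G$ outside $s$ has variance at most $2(1-t)$. If we guess $Z_1$ from the sign of the observed part, the probability of falling in this bin and guessing wrongly is at most $2e^{-0.19/(1-t)}$.

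Variable 1 contributes only if $s\supseteq\{2,\dots,k\}$, which has probability at most $t^{k-1}$. Its contribution is then at most a quarter of this error probability. Since also $\Delta_1(m-1)=0$,
$$\psi_1\le\sup_{0\le t<1}t^{k-1}e^{-0.19/(1-t)}\le e^{-0.8\sqrt{k-1}} .$$

## 6 Discussion

Under bounded feature dependence, the Shapley ranking for binned partial outcome shifts has a guarantee that is free of the number of features and of the form of the risks. In the range of Corollary 4.3, the order of its exponent is the best possible among semivalues.

The results have several limits. They concern 0–1 loss and population-optimal revisions. The constants are far apart, so the bounds do not predict behavior at the small values of $k$ in the experiments of Feng et al. The bounds do not match when $\lambda\gg k$, and $\kappa$ can be exponential in $m$ when many features are correlated. Theorem 4.5(b) does not cover methods that inspect the raw data or the fitted models.

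Finally, the hard instances use a $k$-way interaction. Whether shifts with interactions of bounded order admit polynomial lists remains open.

## A Contents of the Appendix

- Section B.1 proves the upper bound.
- Section B.2 constructs the instances used in both lower bounds.
- Section B.3 proves the results on rankings.
- Section B.4 proves the results on adaptive procedures.

## B Proofs

**Overview of proof strategy.** The conditional means $\mu_s$ are ratios, which are difficult to average over $s$. Clearing their denominators produces a polynomial in the inclusion probability $t$. This polynomial bounds the Shapley integrand from below, is not small at $t=0$, and is controlled on the complex unit disc. It therefore cannot be too small throughout an interval ending at $t=1$.

We use the following classical inequality (Garnett, 2007, Ch. II, §4). If $g$ is bounded and analytic on $\operatorname{Re}w>0$, with boundary values $g(iu)$, then for real $w_0>0$,
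$$\log|g(w_0)|\le\frac1\pi\int_{\mathbb R}\frac{w_0}{w_0^2+u^2}\log|g(iu)|\,du. \tag{2}$$

### B.1 Upper bound

**Lemma B.1.** *Assume Condition 3.1. Let $A\subseteq S$, $|S|\le k$, and $\Gamma=R(A)-R(S)>0$. There is a polynomial $F$ with coefficients in a complex Hilbert space such that*

*(a) $\sum_{j\in S\setminus A}\psi_j\ge\int_0^1t^{k-1}\|F(t)\|^2dt$;*

*(b) $\|F(0)\|^2\ge\Gamma^4/\{432(B+1)^3\kappa^4\}$;*

*(c) $\|F(t)\|^2\le1/(1-|t|^2)$ for all complex $t$ with $|t|<1$.*

*Proof.* Let $\nu$ be the law under which $W$ has its target distribution and $Z$ given $W$ has the product distribution in Condition 3.1. Norms of functions are taken in $L^2(\nu)$. Put $\Pi_s=\mathbb E_\nu[\,\cdot\mid W,Z_s]$, so that $\Pi_s\Pi_{s'}=\Pi_{s\cap s'}$. For each bin $c$, define
$$a_c=\mathbb 1\{Q_B=c\}\,\rho/\kappa,\qquad n_c=(\eta-\tfrac12)a_c .$$
Then $a_c\ge0$, $\sum_ca_c\le1$ and $|n_c|\le a_c/2$. For nonnegative $g$,
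$$\mathbb E\,g(Q_B,W,Z_s)=\kappa\sum_c\mathbb E_\nu[(\Pi_sa_c)\,g(c,W,Z_s)]. \tag{3}$$

Let $\mu_{s,c}(W,Z_s)$ be the value of $\mu_s$ on $\{Q_B=c\}$. Bayes' rule gives $\Pi_sn_c=(\mu_{s,c}-\frac12)\Pi_sa_c$. For $j\notin s$, define
$$\begin{aligned}\Omega_{s,j,c}&=(\Pi_{s\cup j}n_c)(\Pi_sa_c)-(\Pi_{s\cup j}a_c)(\Pi_sn_c)\\&=(\Pi_{s\cup j}a_c)(\Pi_sa_c)(\mu_{s\cup j,c}-\mu_{s,c}).\end{aligned}$$
Let $\pi_s\in[0,1]$ be $\Pi_sa_c$ evaluated at $c=Q_B$. By (3),
$$\sum_c\|\Omega_{s,j,c}\|^2=\kappa^{-1}\mathbb E[\pi_{s\cup j}\pi_s^2(\mu_{s\cup j}-\mu_s)^2]\le R(s)-R(s\cup j). \tag{4}$$

Write $S\setminus A=\{j_1,\dots,j_J\}$, $A_0=A$ and $A_i=A\cup\{j_1,\dots,j_i\}$. Define $F=(F_{i,c})$, with values in the direct sum of copies of $L^2(\nu)$ indexed by $1\le i\le J$ and $c$, by
$$F_{i,c}(t)=\sum_{U\subseteq[m]\setminus A_i}t^{|U|}(1-t)^{m-|A_i|-|U|}\ \Pi_{A_i}\Omega_{A_{i-1}\cup U,\,j_i,\,c}.$$

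**Part (a).** For $t\in[0,1]$, the weights are the probabilities of a random set $U$. Jensen's inequality and (4) give
$$\sum_c\|F_{i,c}(t)\|^2\le\mathbb E_U[R(A_{i-1}\cup U)-R(A_i\cup U)].$$
In formula (1) for $j_i$, the event $A_{i-1}\subseteq U_t$ has probability at least $t^{k-1}$. Given this event, $U_t$ is distributed as $A_{i-1}\cup U$. Outside the event, the marginal contribution is nonnegative. Integrating over $t$ and summing over $i$ proves (a).

**Part (b).** Let $d_i=\mu_{A_i}-\mu_{A_{i-1}}$ and $\Sigma=\sum_id_i^2$. By (4),
$$\|F(0)\|^2=\kappa^{-1}\sum_i\mathbb E[\pi_{A_i}\pi_{A_{i-1}}^2d_i^2].$$
The $d_i$ are the increments of a martingale with values in $[0,1]$. Hence $\mathbb E\Sigma=\Gamma$ and $\mathbb E[\sum_{i'>i}d_{i'}^2\mid Q_B,W,Z_{A_i}]\le1/4$. Expanding the square gives $\mathbb E\Sigma^2\le\Gamma+2\Gamma/4=3\Gamma/2$.

Let $x=\Gamma/\{6(B+1)\kappa\}$ and $H=\{\min_{0\le i\le J}\pi_{A_i}<x\}$. For a fixed $c$, let $H_{c,i}$ be the event that $i$ is the first index with $\Pi_{A_i}a_c<x$. These events are disjoint, and $H_{c,i}$ is determined by $(W,Z_{A_i})$. By (3),
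$$\mathbb P(H,\,Q_B=c)=\kappa\sum_i\mathbb E_\nu[\mathbb 1_{H_{c,i}}\Pi_{A_i}a_c]\le\kappa x .$$
Thus $\mathbb P(H)\le\Gamma/6$, and Cauchy–Schwarz gives $\mathbb E[\Sigma\mathbb 1_H]\le\Gamma/2$. Therefore $\|F(0)\|^2\ge\kappa^{-1}x^3\Gamma/2$, which is (b).

**Part (c).** Fix $i,c,U$. Write $s=A_{i-1}\cup U$, $j=j_i$ and $\partial=\Pi_{s\cup j}-\Pi_s$. Then
$$\Omega_{s,j,c}=(\partial n_c)\Pi_sa_c-(\partial a_c)\Pi_sn_c .$$
Let $\bar a=\Pi_{[m]\setminus j}a_c$ and $\bar n=\Pi_{[m]\setminus j}n_c$, which do not depend on $U$. We have $\Pi_sa_c=\Pi_{s\cup j}\bar a$ and $\Pi_sn_c=\Pi_{s\cup j}\bar n$. Both $\partial n_c$ and $\partial a_c$ are functions of $(W,Z_{s\cup j})$, and $A_i\subseteq s\cup j$. The tower property therefore gives
$$\Pi_{A_i}\Omega_{s,j,c}=\Pi_{A_i}[(\partial n_c)\bar a-(\partial a_c)\bar n].$$

Every $f\in L^2(\nu)$ has an orthogonal Hoeffding decomposition $f=\sum_Vf_V$, with $\Pi_sf=\sum_{V\subseteq s}f_V$. The operator $\partial$ retains the components with $j_i\in V\subseteq A_i\cup U$. Summing over $U$ yields
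$$F_{i,c}(t)=\Pi_{A_i}[(\mathcal M_in_c)\bar a-(\mathcal M_ia_c)\bar n],\qquad \mathcal M_if=\sum_{V\ni j_i}t^{|V\setminus A_i|}f_V .$$
For fixed $V$, the integers $|V\setminus A_i|$ are distinct as $i$ ranges over the indices with $j_i\in V$. Consequently,
$$\sum_i\|\mathcal M_if\|^2\le\frac{\|f\|^2}{1-|t|^2}.$$
Since $|\bar a|\le1$ and $|\bar n|\le1/2$, we have $\|F_{i,c}(t)\|\le\|\mathcal M_in_c\|+\frac12\|\mathcal M_ia_c\|$. Finally, $\sum_c\|a_c\|^2\le1$ and $\sum_c\|n_c\|^2\le1/4$. The triangle inequality in the direct sum proves (c). ∎

**Lemma B.2.** *Let $F$ be a Hilbert-valued polynomial satisfying Lemma B.1(c), with $\|F(0)\|^2\ge2e^{-\ell}$ for some $\ell\ge1$. Then for $k\ge1$,*
$$\int_0^1t^{k-1}\|F(t)\|^2dt\ge\frac{\exp(-8\sqrt{k\ell}-8\ell)}{4\sqrt k}.$$

*Proof.* Define
$$f(t)=\frac{\langle F(t),F(0)\rangle}{\|F(0)\|},\qquad t(z)=\frac{1-z}{1+3z},\qquad h(z)=\tfrac12\{1-t(z)\}^2f(t(z))^2 .$$
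For $\operatorname{Re}z\ge0$,
$$1-|t(z)|^2=\frac{8\operatorname{Re}z+8|z|^2}{|1+3z|^2}\ge\tfrac12|1-t(z)|^2 .$$
So $h$ is analytic with $|h|\le1$ on the closed right half-plane, and $h(1)\ge e^{-\ell}$.

Fix $0<y\le1/2$. Apply (2) to $g(w)=h(\sqrt{w^2+y^2})$, using the principal root, at $w_0=\sqrt{1-y^2}$. Because $\log|g|\le0$, we may discard $|u|>y$. On $|u|\le y$ the kernel is at least $w_0/\pi>1/4$. Substituting $z=\sqrt{y^2-u^2}$ gives
$$-\ell\le\frac12\int_0^y\frac{z\log|h(z)|}{\sqrt{y^2-z^2}}\,dz\le\frac y4\int_0^y\frac{2z}{y^2}\log|h(z)|\,dz .$$
The probability density $2z/y^2$ is at most $2/y$ on $[0,y]$. Jensen's inequality therefore gives
$$\int_0^y|h(z)|\,dz\ge\frac y2e^{-4\ell/y}.$$

On $[0,1/2]$ we have $\|F(t(z))\|^2\ge2|h(z)|$ and $|t'(z)|\ge1/2$. Also $t(z)\ge e^{-4z}$, because the derivative of $-\log t(z)$ is $4/(1+2z-3z^2)\le4$. Hence
$$\int_0^1t^{k-1}\|F(t)\|^2dt\ge\frac y2\exp(-4ky-4\ell/y).$$
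Take $y=\min\{1/2,\sqrt{\ell/k}\}$. ∎

*Proof of Theorem 4.1.* Suppose $R(T)>R(S)+\varepsilon$ with $|S|\le k$, and put $A=S\cap T$. Then $\Gamma=R(A)-R(S)>\varepsilon$, so Lemma B.1(b) gives $\|F(0)\|^2\ge2e^{-\ell}$. Lemmas B.1 and B.2 imply $\sum_{j\in S\setminus T}\psi_j\ge k\gamma$. Thus $T$ omits a variable with $\psi_j\ge\gamma$.

At most $1/(4\gamma)$ variables have $\psi_j\ge\gamma$. The stated order follows from $\ell\le\log6912+4\lambda\le11\lambda$. ∎

### B.2 The hard instances

Assume $B\ge8$ and $\varepsilon\le1/64$. Set
$$p=32\varepsilon\le\tfrac12,\qquad p_0=p/\kappa,\qquad b=\lfloor B/4\rfloor-1\in[B/12,B/4].$$
The interval $[1/4,3/4]$ contains at least $2(b+1)$ multiples of $1/B$. Fix an injection $\iota$ from $\{0,\dots,b\}\times\{\pm1\}$ into these multiples.

**Covariates.** Start from the reference law $\nu$ under which the $Z_j$ are independent standard normal. Let $\Phi$ be the normal distribution function and $\bar\Phi=1-\Phi$. The variables
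$$\xi_j=\operatorname{sign}Z_j,\qquad \zeta_j=\Phi^{-1}(2\Phi(|Z_j|)-1)$$
are all independent. Each $\xi_j$ is a uniform sign, each $\zeta_j$ is standard normal, and the pair determines $Z_j$.

Choose $O\subseteq[m]$ whose size $M\ge b$ is a power of two. Let $(h_{ij})_{j\in O}$, for $i\le b$, be distinct rows of a Hadamard matrix. Then
$$G_i=M^{-1/2}\sum_{j\in O}h_{ij}\zeta_j,\qquad i=1,\dots,b,$$
are independent standard normal. Choose $\tau$ with $\nu(\max_i|G_i|>\tau)=p_0$, and put $\alpha=\tau^2/2$. Let $I$ be the first index with $|G_i|>\tau$, and let $\sigma=\operatorname{sign}G_I$. If there is no such index, set $(I,\sigma)=(0,1)$.

In both domains, give $Z$ the $\nu$-density that equals $\kappa$ on $\{I\ge1\}$ and $(1-p)/(1-p_0)$ on $\{I=0\}$. Then Condition 3.1 holds and $\mathbb P(I\ge1)=p$. The signs $\xi_j$ remain independent of each other and of $\zeta$. For $U\subseteq O$, define
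$$r(U)=\mathbb E[\operatorname{Var}(\sigma\mid I,\zeta_U)\mid I\ge1].$$
The density is constant on $\{I\ge1\}$, so $r(U)$ can be computed under $\nu$.

**Lemma B.3.** *Let $\theta=|U|/M$.*

*(a) $\alpha\ge\max\{1/5,\lambda/42\}$.*

*(b) $r(U)\le8\exp\{-\alpha\theta/(1-\theta)\}$ if $\theta<1$, and $r(O)=0$.*

*(c) $r(U)\ge3/4$ if $\theta\le(p_0/(8b))^2$.*

*Proof.* **Part (a).** Let $x=2\bar\Phi(\tau)$. Since $x\le p_0\le1/2$, we have $\tau>0.67$ and $\alpha\ge1/5$. From $1-p_0=(1-x)^b\le e^{-bx}$ we get $bx\le2p_0$. Hence
$$e^{-2\alpha-2}\le\frac{e^{-(\tau+1)^2/2}}{\sqrt{2\pi}}\le\bar\Phi(\tau)\le\frac{p_0}b\le384e^{-\lambda}.$$
So $\lambda\le2\alpha+8\le42\alpha$.

**Part (b).** Write $G_i=G_i^U+H_i$, where $G_i^U$ is the part of the sum over $U$. The two terms are independent centered normal variables with variances $\theta$ and $1-\theta$. Guess $\sigma$ by the sign of $G_I^U$, breaking ties arbitrarily. A wrong guess on $\{I=i\}$ requires $|H_i|>\tau$ and incurs squared error 4. Since $e^{u^2/2}\bar\Phi(u)$ is decreasing,
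$$r(U)\le\frac{8b}{p_0}\bar\Phi\Big(\frac\tau{\sqrt{1-\theta}}\Big)\le\frac{4bx}{p_0}e^{-\alpha\theta/(1-\theta)}\le8e^{-\alpha\theta/(1-\theta)}.$$
When $U=O$, the sign $\sigma$ is observed.

**Part (c).** Let $g(I,\zeta_U)=\mathbb 1\{I\ge1\}\mathbb E_\nu[\sigma\mid I,\zeta_U]$. Then $p_0(1-r(U))=\mathbb E_\nu[\sigma g(I,\zeta_U)]$. Negate the $\zeta_j$ outside $U$, and call the resulting index and sign $(I',\sigma')$. This operation preserves $\nu$, so
$$2p_0(1-r(U))=\mathbb E_\nu[\sigma g(I,\zeta_U)+\sigma'g(I',\zeta_U)].$$
It replaces $H_i+G_i^U$ by $-(H_i-G_i^U)$. Suppose that, for every $i$, neither $\tau$ nor $-\tau$ lies within $|G_i^U|$ of $H_i$. Then $I'=I$, and $\sigma'=-\sigma$ whenever $I\ge1$, so the integrand vanishes.

Bounding the density of $H_i$ by its maximum shows that the exceptional event has probability at most
$$2b\cdot\frac{2\,\mathbb E_\nu|G_1^U|}{\sqrt{2\pi(1-\theta)}}=\frac{4b}\pi\sqrt{\frac\theta{1-\theta}}\le2b\sqrt\theta,$$
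where we used $\theta\le1/2$. The integrand is at most 2, so $1-r(U)\le2b\sqrt\theta/p_0\le1/4$. ∎

**Risks.** For a set $S$ of $k$ variables, which may overlap $O$, put $\chi=\prod_{j\in S}\xi_j$ and
$$q=\iota(I,\sigma\chi),\qquad\eta=q+\chi/4. \tag{5}$$
Then $q=Q_B$ and $\mathbb E(\eta-q)^2=1/16$.

If $S\subseteq s$, then $R(s)=0$. Otherwise $\sigma\chi$ is a uniform sign independent of $(\zeta,\xi_s)$. Since $\chi=\sigma\cdot(\sigma\chi)$, its conditional variance given $(Q_B,Z_s)$ is $\operatorname{Var}(\sigma\mid I,\zeta_{s\cap O})$, which vanishes on $\{I=0\}$. Thus, with $W$ constant,
$$16R(s)=p\,r(s\cap O)\,\mathbb 1\{S\not\subseteq s\}. \tag{6}$$

### B.3 Lower bounds for rankings

*Proof of Theorem 4.2.* Let $m=k+L+M$. Take $S=\{1,\dots,k\}$ and $\mathcal D=\{k+1,\dots,k+L\}$, and let $O$ consist of the remaining variables. Put $\beta=M/(m-1)$. Choose $M$ so large that
$$\beta\ge\tfrac12,\qquad e^{\alpha(1-\beta)}\le\tfrac98,\qquad L/M\le(p_0/(8b))^2 .$$

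Let $W$ be independent of $Z$. It equals each $i\in\mathcal D$ with probability $p/(4L)$, and equals $0$ otherwise. On $\{W=0\}$ use the risks (5). On $\{W=i\}$ use
$$q=\iota(0,\xi_1\xi_i),\qquad\eta=q+\xi_1/4 .$$
Properties 1 and 2 hold by construction, and
$$16R(s)=\Big(1-\frac p4\Big)p\,r(s\cap O)\,\mathbb 1\{S\not\subseteq s\}+\frac p{4L}\sum_{i\in\mathcal D}\mathbb 1\{1\notin s,\ i\notin s\}. \tag{7}$$
If $|T|\le L$ and $k\notin T$, Lemma B.3(c) gives $16R(T)\ge\frac78\cdot\frac34p>16\varepsilon$. This is property 3.

By (7) and $r(O)=0$, we have $R([m]\setminus j)=0$ for every $j$. Hence $\Delta_j(m-1)=0$.

Now fix $l\le m-2$, and put $t=l/(m-1)$ and $x=t/(1-t)$. For $i\in\mathcal D$,
$$16\Delta_i(l)=\frac{p(1-t)}{4L}.$$
A uniform $l$-subset $s$ of $[m]\setminus k$ contains $S\setminus k$ with probability at most $t^{k-1}$. It omits at most $(1-t)(m-1)$ elements of $O$. So $\theta=|s\cap O|/M$ either equals one or satisfies $\theta/(1-\theta)\ge\beta x-(1-\beta)$. Lemma B.3(b) gives $r(s\cap O)\le9e^{-\alpha x/2}$, and therefore
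$$16\Delta_k(l)\le9p\,t^{k-1}e^{-\alpha x/2}.$$
Using $1/(1-t)=1+x\le20e^{x/20}\le20e^{\alpha x/4}$, we obtain
$$\Delta_k(l)/\Delta_i(l)\le720L\,t^{k-1}e^{-\alpha x/4}.$$

If $x\le\sqrt{k/\lambda}$, then $t^{k-1}\le(1+\sqrt{\lambda/k})^{-k/2}$. If $x>\sqrt{k/\lambda}$, then Lemma B.3(a) gives
$$e^{-\alpha x/4}\le e^{-\sqrt{k\lambda}/168}\le(1+\sqrt{\lambda/k})^{-k/168}.$$
In both cases the ratio is less than one, by the assumption on $L$. This proves property 4. ∎

*Proof of Corollary 4.3.* The upper bound follows from Theorem 4.1 and $\lambda\le\sqrt{k\lambda}$. For the lower bound, note that $k\ge\lambda>2$. Since $1+u\ge2^u$ on $[0,1]$, Theorem 4.2 gives $L^*\ge2^{\sqrt{k\lambda}/168}/720$. Also $L^*\ge2$, because no single variable is adequate in (6) when $M$ is large. The two bounds together imply $\log L^*\ge c_1\sqrt{k\lambda}$. ∎

*Proof of Corollary 4.4.* For (a), the predictor $g(Q_B,W,Z_S)$ shows that $R(S)\le1/(4B^2)\le\varepsilon$. Apply Theorem 4.1 with $\kappa=1$, noting that $\lambda\le2\log(1/\varepsilon)$.

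For (b), apply Theorem 4.2 with $k=2$, $\kappa=1$, $\varepsilon=1/64$, and $B$ large enough for the given $L$. By properties 1 and 2, the resulting pair belongs to the stated class. Since $q=Q_B$, its binned and unbinned values coincide, as do its binned and unbinned revisions. ∎

### B.4 Adaptive procedures

*Proof of Theorem 4.5.* **Part (a).** Draw $O(\gamma^{-2}\log(2m))$ independent uniform orderings of $[m]$, and query all their prefixes. Let $\hat\psi_j$ be the average reported increment at $j$, multiplied by $\mathbb E(\eta-q)^2\le1$.

Oracle errors change $\hat\psi_j$ by at most $2\delta\le\gamma/8$. By Hoeffding's inequality and a union bound, all sampling errors are at most $\gamma/8$ with probability at least $2/3$. On this event, the set $\{j:\hat\psi_j\ge3\gamma/4\}$ contains every $j$ with $\psi_j\ge\gamma$. Each of its members has $\psi_j\ge\gamma/2$, so it has at most $1/(2\gamma)$ members.

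Return the $\min\{m,\lfloor1/(2\gamma)\rfloor\}$ largest estimates, which does not require knowing the scale factor. Theorem 4.1 shows that this set is adequate.

**Part (b).** Fix $O\subseteq[m]$ whose size $M$ is the power of two in $(m/2,m]$. The assumption on $m$ ensures $M\ge\max(k,b)$ and $L/M\le(p_0/(8b))^2$. Let $S$ be a uniformly random $k$-subset of $O$, and use the risks (5) with $W$ constant. By (6),
$$v(s)=1-p\,r(s\cap O)\,\mathbb 1\{S\not\subseteq s\}.$$

Put $v_0(s)=1-p\,r(s\cap O)$, and call $s$ *informative* if $p\,r(s\cap O)>\delta$. Neither definition depends on $S$. Consider the oracle that returns $1$ if $s$ is informative and contains $S$, and returns $v_0(s)$ otherwise. This oracle is $\delta$-accurate.

For an informative $s$ with $\theta=|s\cap O|/M$, Lemma B.3(b) and $8p\le4$ give $\theta/(1-\theta)<\log(4/\delta)/\alpha$. Therefore
$$\mathbb P_S(S\subseteq s)\le\theta^k\le\Big(1+\frac\alpha{\log(4/\delta)}\Big)^{-k}. \tag{8}$$
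By Lemma B.3(c), every set $T$ with $|T|\le L$ is informative. It also has $R(T)\ge3\varepsilon/2$ unless it contains $S$.

We may assume that the procedure stops after at most $N$ queries and returns at most $L$ variables, whatever answers it receives. Fix its random choices and run it with the answers $v_0$. Its queries and output form a list of at most $N+1$ sets that does not depend on $S$.

If no informative set in this list contains $S$, the run against the actual oracle is identical and its output is inadequate. By (8), the success probability averaged over $S$ is at most
$$(N+1)\Big(1+\frac{\alpha}{\log(4/\delta)}\Big)^{-k}.$$
The claim follows from $\alpha\ge\lambda/42$. ∎

*Proof of Corollary 4.6.* If $k=o(\log^2m)$, then $1/\gamma=m^{o(1)}$, and Theorem 4.5(a) applies.

For (b), decreasing $k$ or $\delta$ only makes the task easier, so we may assume $k\le m/2$ and $\delta\le\varepsilon$. Apply Theorem 4.5(b) with $L=\lfloor(\varepsilon/(B\kappa))^2m\rfloor$. When $\log(1/\delta)=O(\log m)$, it gives
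$$N+1\ge\tfrac23\exp\{\Omega(k/\log m)\}=m^{\omega(1)}.\qquad∎$$
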